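# Finite-Sample Regret for KL-Robust Offline Control with Convex Payoffs and Log-Concave Noise: A Phase Transition at Radius 1 − log 2

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-sample guarantees for Kullback–Leibler (KL) robust reinforcement learning typically depend on the smallest transition probability, or exponentially on an unknown dual variable. This leaves open how much data a continuous state space requires. We answer the question for finite-horizon, finite-action problems driven by observed noise with an unknown log-concave density. The payoff is a known nonnegative convex function of the noise, with a known bound on its scale. American basket options with additive price increments are an example.

Let $\delta$ be the radius, and let $\lambda>1$ solve $\lambda-1-\log\lambda=\delta$. With $n$ samples per stage and action, the minimax regret is of order $n^{-1/2}$ if $\delta<1-\log2$, of order $\sqrt{(\log n)/n}$ if $\delta=1-\log 2$, and of order $n^{-1/\lambda}$ if $\delta>1-\log2$. The upper bound is polynomial in the horizon and does not depend on the dimension. It is attained by a trimmed robust value iteration, whose running time can be exponential in the horizon. No polynomial rate is possible if convexity or log-concavity is simply dropped.

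## 1 Introduction

Distributionally robust offline reinforcement learning (RL) uses data from one environment to find a policy that performs well in all nearby environments. Zhou et al. (2021) studied this problem for tabular models and KL balls of a fixed radius $\delta$. Assuming that rewards are bounded and have densities, they proved a regret bound of order $n^{-1/2}$ and described the rate as minimax-optimal. They tested their method on collections of American options, and left the non-tabular theory open.

Both the constant and the minimum sample size in their theorem depend on the unknown environment. The reason is that a KL adversary can raise an event of small probability $p$ to probability about $\delta/\log(1/p)$ (see Aigner-Horev et al., 2026). An event that never occurs in the data can therefore change the robust value by order $1/\log n$.

Later work controls this effect in two ways. One line of work gives bounds in terms of the smallest positive transition probability (Yang et al., 2022; Shi and Chi, 2024), and the sharpest such bounds are those of Wang et al. (2026). This quantity has no counterpart for continuous states. Another line uses a lower bound on the optimal dual variable and pays a factor exponential in the horizon divided by that bound (Panaganti and Kalathil, 2022; Blanchet et al., 2023; Ramesh et al., 2023).

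The model closest to ours is that of Wang et al. (2024), with known dynamics, unknown noise and continuous states. They treat Wasserstein and Cressie–Read balls. As in the one-step results of Duchi and Namkoong (2021), the Cressie–Read exponent tends to zero as the divergence approaches KL.

We return to the density assumption of Zhou et al. and ask what it can deliver uniformly over environments. A density alone gives no polynomial rate. A log-concave density does, and the exponent depends on the radius.

### 1.1 Our Contributions

We make three contributions.

First, we show that the KL adversary is much weaker against a value with a log-concave distribution function. The worst-case law $Q$ then satisfies
$$Q(B)\le e\,P(B)^{1/\lambda}\quad\text{for every event }B.$$
For convex payoffs and log-concave noise, the robust Bellman recursion preserves this shape property at every history and in every dimension.

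Second, we determine the minimax regret in this class as a function of $n$, for every $\delta>0$ and with no logarithmic gap (Theorems 2 and 3). Root-$n$ regret is uniformly attainable exactly when $\delta<1-\log2\approx0.307$. To our knowledge, this is the first minimax-optimal rate for KL-robust policy learning over a nonparametric class of continuous-state environments. We do not claim that the dependence on the horizon is optimal.

Third, we show that neither shape assumption can be removed. Even when both hold, evaluating an arbitrary given policy admits no polynomial rate (Proposition 2). Learning is thus much easier than evaluation here, and the usual proof through uniform policy evaluation is unavailable.

Several tools are borrowed. Preservation of convexity rests on Prékopa (1973), and convex switching models without robustness were studied by Hinz (2014). The tail bound for laws with increasing hazard rate is of the type found in Barlow and Marshall (1964). It is classical that empirical moment generating functions lose the root-$n$ rate outside half of their domain (Feuerverger, 1989). Trimming is standard in mean estimation (Lugosi and Mendelson, 2021), and Zhai et al. (2021) combined it with distributional robustness. Our use of several confidence levels follows Devroye et al. (2016), and our tree of samples follows Kearns et al. (2002).

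## 2 A Distributionally Robust Formulation of Offline Policy Learning with Continuous States

### 2.1 Offline Policy Learning with Unknown Noise

Let $\mathcal A$ be a finite action set, $T$ a horizon, and $\Xi\subseteq\mathbb R^d$ a closed convex set. At stage $t$ the agent knows the history $h_t=(a_1,\xi_1,\dots,a_{t-1},\xi_{t-1})$. It chooses $a_t$ and then observes a fresh noise vector $\xi_t\in\Xi$ with unknown law $\nu_{t,a_t}$. Its total payoff is $G(h_{T+1})$, where $G\ge0$ is a known Borel function. A policy is a Borel rule for choosing actions from histories.

The main example is a Markov decision process on an arbitrary state space, with known maps $f$ and $r$:
$$s_{t+1}=f(s_t,a_t,\xi_t),\qquad G=\sum_{t=1}^T\gamma^{t-1}r(s_t,a_t,s_{t+1}).$$

**Assumption 1 (Log-concave noise).** Each $\nu_{t,a}$ has a log-concave density.

**Assumption 2 (Convex payoff).** For each fixed action sequence, $G$ is convex in $(\xi_1,\dots,\xi_T)$.

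**Assumption 3 (Scale).** There is a Borel function $D$ such that replacing any one noise vector $\xi$ by $\xi'$ changes $G$ by at most $D(\xi,\xi')$. For a known $\sigma>0$ and all $(t,a)$, independent draws $\xi,\xi'\sim\nu_{t,a}$ satisfy $\mathbb E\exp(D(\xi,\xi')/\sigma)\le e$.

**Assumption 4 (Data).** For each $(t,a)$ the data contain $n$ draws $\xi^1_{t,a},\dots,\xi^n_{t,a}$ from $\nu_{t,a}$. All draws are independent.

Assumption 3 holds whenever $0\le G\le\sigma$. It also covers unbounded Lipschitz payoffs (Section 4.1). If the noise laws do not depend on $t$, Assumption 4 is met by splitting the data into $T$ parts.

### 2.2 Distributionally Robust Offline Policy Learning

Fix $\delta>0$. After seeing $(h_t,a_t)$, an adversary may replace $\nu_{t,a_t}$ by any law $\nu'$ with $D_{\rm KL}(\nu'\|\nu_{t,a_t})\le\delta$, chosen measurably. A measurable map sends a KL ball onto the KL ball around the image law. In the Markov example, we therefore recover the usual $(s,a)$-rectangular ball of transition laws.

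**Definition 1.** The robust value $V^{{\rm rob},\pi}$ is the infimum of $\mathbb E\,G$ under $\pi$ over all adversaries.

**Definition 2.** The robust regret is $R^{\rm rob}(\pi)=\sup_{\pi'}V^{{\rm rob},\pi'}-V^{{\rm rob},\pi}$.

For a random variable $Z$ with law $P$, write
$$\rho(Z)=\rho(P)=\inf\{\mathbb E_QZ:\ D_{\rm KL}(Q\|P)\le\delta\}.$$
This functional is monotone in the stochastic order and commutes with adding constants. The robust Bellman recursion (Iyengar, 2005) is $V_{T+1}=G$ and
$$U_t(h,a)=\rho\big(V_{t+1}(h,a,\xi)\big),\quad \xi\sim\nu_{t,a},\qquad V_t(h)=\max_aU_t(h,a).\tag{1}$$

We address two questions.

**Q1.** How accurately can one step of (1) be estimated, uniformly over environments?

**Q2.** What is the smallest regret that can be guaranteed under Assumptions 1–4?

## 3 Policy Learning in Distributionally Robust RL with Log-Concave Noise

Let $\lambda>1$ solve $\lambda-1-\log\lambda=\delta$, so that $\lambda=2$ corresponds to $\delta^\star=1-\log 2$. For $0<v\le1$ define
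$$\psi(v)=\begin{cases}v^{1/2},&\delta<\delta^\star,\\ (v\log(e/v))^{1/2},&\delta=\delta^\star,\\ v^{1/\lambda},&\delta>\delta^\star.\end{cases}$$
Set $\psi(0)=0$, and $\psi(v)=v$ for $v>1$. Then $\psi$ is nondecreasing, $\psi(v)\ge v$, and
$$\psi(bv)\le b\,\psi(v)\qquad(b\ge1).\tag{2}$$
Throughout, $c,C,C_0,C_1$ are positive constants that depend only on $\delta$. The values of $c$ and $C$ may change from line to line.

### 3.1 Strong Duality and the Shape of the Worst Case

**Lemma 1** (Hu and Hong, 2013). *Let $Z\ge0$ have a finite moment generating function near zero. Then*
$$\rho(Z)=\sup_{\alpha>0}\big\{-\alpha\log\mathbb Ee^{-Z/\alpha}-\alpha\delta\big\}.\tag{3}$$
*Let $\kappa=\mathbb P(Z=\operatorname{ess\,inf}Z)$. If $\kappa\ge e^{-\delta}$, a worst-case law is obtained by conditioning on $\{Z=\operatorname{ess\,inf}Z\}$. Otherwise (3) has a maximizer $\alpha>0$, and a worst-case law has density proportional to $e^{-Z/\alpha}$.*

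**Proposition 1.** *Under Assumptions 1–3, $V_1=\sup_\pi V^{{\rm rob},\pi}$. For every $(t,h,a)$, the variable $Z=V_{t+1}(h,a,\xi)$ with $\xi\sim\nu_{t,a}$ satisfies*
$$Z\ge0,\qquad F(y):=\mathbb P(Z\le y)\text{ is log-concave},\qquad \mathbb Ee^{|Z-\mathbb EZ|/\sigma}\le e.\tag{4}$$

*Proof.* We use Prékopa's theorem: integrating a log-concave function over some of its variables gives a log-concave function.

We show by backward induction that $V_t$ is finite, nonnegative, Borel, convex in the noise history, and satisfies the bound with $D$ in Assumption 3. Suppose this holds for $V_{t+1}$. Then $Z$ has an exponential moment, so (3) applies.

Fix the actions, and let $p$ be the density of $\nu_{t,a}$. The function $e^{-V_{t+1}(h,a,\xi)/\alpha}p(\xi)$, extended by zero outside $\Xi^t$, is jointly log-concave in $\xi$ and the noise coordinates of $h$. Hence each term in the supremum (3) is convex in those coordinates, and so are $U_t$ and $V_t$. They are Borel because the supremum can be taken over rational $\alpha$. Also $0\le U_t\le\mathbb EZ<\infty$. The bound with $D$ is inherited because $\rho$ and the maximum are monotone and commute with constants. This completes the induction.

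Now $\mathbf 1\{V_{t+1}(h,a,\xi)\le y\}p(\xi)$ is log-concave in $(y,\xi)$, so $F$ is log-concave. For an independent copy $Z'$, Jensen's inequality gives $\mathbb Ee^{|Z-\mathbb EZ|/\sigma}\le\mathbb Ee^{|Z-Z'|/\sigma}\le e$.

Under the greedy policy for (1), $\mathbb EV_t(h_t)$ is nondecreasing in $t$ against every adversary. Against the adversary of Lemma 1, whose parameters are Borel functions of the history, it is nonincreasing under every policy. This proves the first claim. ∎

For $Z$ satisfying (4), put
$$z(x)=\inf\{y:F(y)\ge e^{-x}\},\qquad x>0.$$
If $X$ has the standard exponential law $P$, then $z(X)$ has the law of $Z$. We describe the adversary in terms of $X$.

**Lemma 2.** *Under (4), there is a law $Q$ for $X$ with $D_{\rm KL}(Q\|P)\le\delta$ and $\mathbb E_Qz(X)=\rho(Z)$. Its likelihood ratio $L=dQ/dP$ is nondecreasing and log-concave, and*
$$\mathbb E_QX\le\lambda,\qquad Q(X>x)\le e^{1-x/\lambda},\qquad L(x)\le e^{1+(1-1/\lambda)x}.\tag{5}$$
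*In particular, $Q(B)\le eP(B)^{1/\lambda}$ for every event $B$.*

*Proof.* The function $z$ is nonincreasing. It is convex because its epigraph $\{(x,y):\log F(y)\ge-x\}$ is convex. Apply Lemma 1 to $z(X)$. The resulting $L$ is proportional either to $e^{-z/\alpha}$ or to the indicator of a half-line. In both cases it is nondecreasing and log-concave.

The Donsker–Varadhan inequality, $\mathbb E_Q\phi\le D_{\rm KL}(Q\|P)+\log\mathbb E_Pe^\phi$, gives
$$(1-1/\lambda)\,\mathbb E_QX\le\delta+\log\lambda=\lambda-1.$$
This is the first bound.

The density $L(x)e^{-x}$ is log-concave, so $S(x)=Q(X>x)$ is log-concave, with $S(0)=1$. Suppose $S(x)=e^{-b}$ with $0\le b<\infty$. Then $S(w)\ge e^{-bw/x}$ on $[0,x]$, and
$$\lambda\ge\int_0^xS(w)\,dw\ge x\int_0^1e^{-bw}\,dw\ge\frac{x}{1+b}.$$
Thus $b\ge x/\lambda-1$, which is the second bound. The third follows from $S(x)\ge L(x)e^{-x}$. Since $L$ is nondecreasing, half-lines maximize $Q(B)$ for a given $P(B)$. ∎

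### 3.2 Estimating a Distributionally Robust Expectation

The dual objective (3) gives exponential weight to unusually small observations. We discard the smallest ones and charge a penalty for doing so. The constant $C_0$ below is that of Lemma 5.

**Algorithm 1: Trimmed Robust Expectation**

*Input:* $y=(y_1,\dots,y_n)$, radius $\delta$, scale $\sigma$.

1. For each integer $0\le k\le n/2$, discard the $k$ smallest entries. Let $\hat\rho_k(y)$ be $\rho$ of the empirical law of the remaining entries, computed from (3).
2. Output $\hat\rho(y)=\max_{0\le k\le n/2}\{\hat\rho_k(y)-C_0\sigma\psi(k/n)\}$.

The estimator is not tuned to a confidence level. This matters because the adversary can steer a learned policy toward the rare histories at which its estimates are poor. We need accuracy at all confidence levels at once.

### 3.3 Policy Learning via Trimmed Robust Value Iteration

**Algorithm 2: Policy Learning via Trimmed Robust Value Iteration**

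*Input:* the data, payoff $G$, radius $\delta$, scale $\sigma$.

1. Set $\hat V_{T+1}=G$.
2. For $t=T,\dots,1$, define
$$\hat U_t(h,a)=\hat\rho\Big(\big(\hat V_{t+1}(h,a,\xi^i_{t,a})\big)_{i\le n}\Big),\qquad\hat V_t(h)=\max_a\hat U_t(h,a).$$
3. Output $\hat\pi_t(h)\in\arg\max_a\hat U_t(h,a)$, breaking ties in a fixed order.

One decision can be computed from at most $(n|\mathcal A|)^T$ evaluations of $G$. Our results concern the amount of data, and we make no claim of computational efficiency.

### 3.4 Theoretical Guarantee

The first theorem answers Q1. Proofs for this section are in the supplementary materials.

**Theorem 1.** *Let $Z_1,\dots,Z_n$ be independent copies of a variable $Z$ satisfying (4). For all $n\ge1$ and $u\ge1$,*
$$\mathbb P\big(|\hat\rho(Z_1,\dots,Z_n)-\rho(Z)|>C\sigma\psi(u/n)\big)\le e^{-u}.$$

The next two theorems answer Q2.

**Theorem 2.** *Suppose Assumptions 1–4 hold. For every $n\ge1$ and $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$,*
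$$R^{\rm rob}(\hat\pi)\le C\sigma T^2\,\psi\!\left(\frac{T\log(2|\mathcal A|)+\log(1/\varepsilon)}{n}\right).$$
*On the same event, $|\hat V_1-V_1|$ obeys this bound with the factor $T^2$ replaced by $T$.*

**Theorem 3.** *(a) Let $n,T,d\ge1$, $|\mathcal A|\ge2$ and $\sigma>0$. For every learning algorithm, possibly randomized, there is a problem satisfying Assumptions 1–4 on which its expected regret is at least $c\sigma\psi(1/n)$.*

*(b) In the tabular setting of Zhou et al. (2021), restrict to one state, two actions, and rewards with log-concave densities on $[0,1]$. Every algorithm using $n$ samples has worst-case expected regret at least $c\,\psi(1/n)/\log(2n)$.*

Integrating Theorem 2 over $\varepsilon$ with the help of (2), we obtain, for $|\mathcal A|\ge2$,
$$c\,\sigma\,\psi(1/n)\ \le\ \inf_{\rm algorithms}\ \sup_{\rm problems}\ \mathbb E\,R^{\rm rob}\ \le\ C\sigma T^2\,\psi\!\left(\frac{T\log(2|\mathcal A|)}n\right).$$
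The supremum is over problems satisfying Assumptions 1–4, in all dimensions. For fixed $T$, $\mathcal A$ and $\delta\neq\delta^\star$, a small regret $\zeta$ thus requires order $(\sigma/\zeta)^{\max\{2,\lambda\}}$ samples. The exponent is about $3.15$ at $\delta=1$ and about $4.51$ at $\delta=2$.

**Proposition 2.** *Let $d=1$, $T\le2$, $|\mathcal A|=2$ and $0\le G\le1$. For all sufficiently large $n$, each of the following is at least $c/\log n$:*

*(a) the minimax expected regret if Assumption 2 is dropped;*

*(b) the minimax expected regret if Assumption 1 is weakened to the existence of a density;*

*(c) the minimax expected error in evaluating an arbitrary given policy under Assumptions 1–4.*

## 4 Examples

### 4.1 American Options

Consider $d$ assets with additive price increments $\xi_t$. A collection of puts must be exercised at a common time. At price vector $s$ it pays $\sum_iw_i(K_i-s_i)_+$, where $w_i\ge0$ and $\sum_iw_i\le1$. This is an additive, continuous-noise version of the last experiment of Zhou et al. Their two-point multiplicative model is not covered by our assumptions.

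An action sequence fixes the exercise time, so Assumption 2 holds. We may take $D(\xi,\xi')=\sum_iw_i|\xi_i-\xi_i'|$. Borell's (1974) lemma says that a seminorm $N$ of a log-concave vector satisfies $\mathbb E\exp(N/(C\,\mathbb EN))\le2$, with an absolute constant $C$. Assumption 3 therefore holds with $\sigma=C\varsigma$, where $\varsigma$ is a known bound on the standard deviation of each coordinate of $\xi_t$.

For jointly log-concave increments, the expected regret is at most $C\varsigma T^2\psi(T/n)$. This does not depend on the number of assets or on their correlations. The shifts tested by Zhou et al. have divergences $0.08$, $0.16$, $0.25$ and $0.34$, which lie on both sides of $\delta^\star$.

### 4.2 Discounted and Tabular Problems

Consider an infinite discounted horizon, and put $H=1/(1-\gamma)$. Suppose each reward lies in $[0,1]$ and is convex in the noise history for fixed actions. Suppose also that the log-concave noise law depends only on the action, with $N$ samples per action. Truncation at $T=\lceil H\log N\rceil$ changes every robust value by at most $H/N$. When $N\ge T\ge1$, Theorem 2 applies with $\sigma=H$ and $n=\lfloor N/T\rfloor$, and gives a bound polynomial in $H$.

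In the tabular model of Zhou et al., Theorem 1 estimates the robust reward term uniformly over log-concave reward densities. For $\delta>\delta^\star$, Theorem 3(b) excludes uniform root-$n$ regret even in this subclass. This is consistent with their theorem, whose constants depend on the environment. Their rate should be read as a pointwise rate.

## 5 Conclusion

For convex payoffs driven by log-concave noise, KL-robust policies can be learned from an amount of data that is polynomial in the horizon and independent of the dimension. The optimal rate is root-$n$ below the radius $1-\log2$ and slows continuously above it. The optimal dependence on the horizon, efficient computation, and the case of an unknown transition map remain open.

---

# Supplementary Materials

## 6 Technical Lemmas

In Sections 6 and 7, $Z$ satisfies (4), $\mu=\mathbb EZ$ and $\rho=\rho(Z)$. We take $z,Q,L$ from Lemma 2 and write $Z_i=z(X_i)$ for independent standard exponentials $X_i$.

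**Scale estimates.** Taking $\alpha=\sigma$ in (3) gives the first bound below. Jensen's inequality gives $\rho\le\mu-\alpha\delta$ at a maximizer $\alpha$ of (3), and hence the second:
$$0\le\mu-\rho\le(1+\delta)\sigma,\qquad \alpha\le(1+1/\delta)\sigma.\tag{6}$$
By Markov's inequality, $\mathbb P(|Z-\mu|\ge\sigma w)\le e^{1-w}$. Thus $z(1)\le\mu+2\sigma$ and $z(2)\ge\mu-4\sigma$. Since $z$ is convex, for each integer $j\ge1$ the interval
$$J_j=\{y:e^{-j-1}\le F(y)<e^{-j}\}=[z(j+1),z(j))\quad\text{has length at most }6\sigma.\tag{7}$$

**A feasible adversary for every law.** Let $g(v)=Q(e^{-X}\le v)$ for $v\in[0,1]$. Then $g'(v)=L(\log(1/v))$ almost everywhere. So $g$ is concave and nondecreasing, with $g(0)=0$, and by (5),
$$v\,g'(v)\le g(v)\le e\,v^{1/\lambda}.\tag{8}$$
Let $\tilde F$ be any distribution function on $[0,\infty)$ with finite mean. By data processing, the law of $\tilde F^{-1}(e^{-X})$ under $Q$ lies in the KL ball around $\tilde F$. Its mean is $\int_0^\infty(1-g(\tilde F(y)))\,dy$, which equals $\rho$ when $\tilde F=F$. Hence
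$$\rho(\tilde F)-\rho\le\int_0^\infty\big[g(F(y))-g(\tilde F(y))\big]\,dy.\tag{9}$$

**Lemma 3.** *Let $j_0=\lceil2\lambda\rceil+2$. For $0<v\le e^{-j_0}$ and $w\in[0,1]$,*
$$g(v)-g(w)\le g'(v)(v-w)+Cv^{1/\lambda}(1-w/v)^2.$$

*Proof.* By (5) and Markov's inequality, $Q(X\le2\lambda)\ge1/2$. Since $L$ is nondecreasing, $L(2\lambda)\ge1/2$. Also $L(2\lambda+1)\le C$. The concave nondecreasing function $\log L$ is therefore $C$-Lipschitz on $[2\lambda+1,\infty)$.

For $w\in[v/2,2v]$ this gives $|g'(w)-g'(v)|\le Cg'(v)|1-w/v|$. Integrating and using (8) proves the claim in this range. For other $w$ we have $|1-w/v|\ge1/2$, so
$$g(v)-g(w)-g'(v)(v-w)\le g(v)(1+|1-w/v|)\le6g(v)(1-w/v)^2.\qquad∎$$

**Lemma 4.** *Let $1\le k\le n$, $v=k/n$ and $\ell=\lfloor\log(1/v)\rfloor$. If $0\le\chi(x)\le e^{(1-1/\lambda)(x\wedge\ell)}$, then with probability at least $1-2e^{-k}$,*
$$\Big|\frac1n\sum_i\chi(X_i)-\mathbb E\chi(X)\Big|\le C\psi(v).$$

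*Proof.* Bernstein's inequality bounds the left side by $\sqrt{2v\,\mathbb E\chi^2}+v\sup\chi$ with the stated probability. The second term is at most $v^{1/\lambda}\le\psi(v)$. For the first,
$$\mathbb E\chi^2\le\int_0^\ell e^{(1-2/\lambda)x}dx+e^{(1-2/\lambda)\ell}.$$
This is at most $C$ if $\lambda<2$, equals $1+\ell$ if $\lambda=2$, and is at most $Cv^{2/\lambda-1}$ if $\lambda>2$. ∎

**Lemma 5.** *There is a constant $C_0$ such that, for all integers $1\le k\le n/2$,*
$$\mathbb P\big(|\hat\rho_k-\rho|>C_0\sigma\psi(k/n)\big)\le7e^{-k}.$$

*Proof.* Let $v=k/n$ and $\ell=\lfloor\log(1/v)\rfloor$, so that $v\le e^{-\ell}<ev$.

*Step 1: a crude bound.* Let $M=n^{-1}\sum_i|Z_i-\mu|$. The number $\hat\rho_k$ lies between the minimum and the mean of the retained observations. Together with a Chernoff bound, this gives
$$\mu-\frac{nM}{k+1}\le\hat\rho_k\le\mu+2M,\qquad\mathbb P\big(M>\sigma(1+u/n)\big)\le e^{-u}\quad(u>0).\tag{10}$$
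These bounds also hold for $k=0$. If $\ell<j_0$, then $v>e^{-j_0}$, and (6) and (10) with $u=k$ prove the lemma. From now on assume $\ell\ge j_0$.

*Step 2: underestimation.* In the first case of Lemma 1, $\rho=\operatorname{ess\,inf}Z\le\hat\rho_k$. In the second case, insert the maximizer $\alpha$ into the dual formula for $\hat\rho_k$:
$$\hat\rho_k\ge\rho-\alpha\log\Big(\frac1{n-k}\sum_{i\text{ retained}}L(X_i)\Big).$$
We may take the discarded indices to be those of the $k$ largest $X_i$. The number of $X_i$ exceeding $\ell+3$ is binomial with mean at most $ke^{-2}$. It is therefore at least $k$ with probability at most $(e\cdot e^{-2})^k=e^{-k}$.

Outside this event, the sum above is at most $\sum_{i\le n}L(X_i\wedge(\ell+3))$. Each summand has mean at most one. By (5), Lemma 4 applies to a constant multiple of it. Using (6) and $\log(n/(n-k))\le2v$, we get $\hat\rho_k\ge\rho-C\sigma\psi(v)$ with probability at least $1-3e^{-k}$.

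*Step 3: overestimation.* Let $\hat F$ be the empirical distribution function of the full sample. The retained sample has distribution function $\hat F_k=(\hat F-v)_+/(1-v)$, and
$$0\le\hat F-\hat F_k\le2v(1-\hat F).\tag{11}$$
Apply (9) with $\tilde F=\hat F_k$, and split the integral into three regions.

*Region I: $F<e^{-\ell}$.* By (7) and (8), the contribution is at most
$$\sum_{j\ge\ell}6\sigma e^{1-j/\lambda}\le C\sigma v^{1/\lambda}.$$

*Region II: $e^{-\ell}\le F<e^{-j_0}$.* Here $F\ge v$. By Lemma 3, (8) and (11), the integrand is at most
$$g'(F)(F-\hat F)+CF^{1/\lambda}\big[(1-\hat F/F)^2+v/F\big].\tag{12}$$
The first term integrates to $\mathbb E\chi(X)-n^{-1}\sum_i\chi(X_i)$, where
$$\chi(x)=\int_{\rm II}g'(F(y))\,\mathbf 1\{F(y)\ge e^{-x}\}\,dy.$$
Only intervals $J_j$ with $j<x\wedge\ell$ contribute to $\chi(x)$. So (7) and (8) give $0\le\chi(x)\le C\sigma e^{(1-1/\lambda)(x\wedge\ell)}$. By Lemma 4, the first term contributes at most $C\sigma\psi(v)$, except with probability $2e^{-k}$.

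For the second term, the moment form of Bernstein's inequality gives
$$\|\hat F(y)-F(y)\|_{2k}\le C\big(\sqrt{vF(y)}+v\big)\le C\sqrt{vF(y)}.$$
By Minkowski's inequality, the integral of the second term of (12) has $L^k$ norm at most
$$Cv\int_{\rm II}F^{1/\lambda-1}dy\le C\sigma v\sum_{j=j_0}^{\ell-1}e^{(1-1/\lambda)j}\le C\sigma v^{1/\lambda}.$$
It exceeds $e$ times this bound with probability at most $e^{-k}$.

*Region III: $F\ge e^{-j_0}$.* Concavity of $g$ and (11) give
$$g(F)-g(\hat F_k)\le\frac{g(F)}F(F-\hat F_k)_+\le2e^{j_0}\big(|F-\hat F|+v(1-F)\big).$$
Since $z(j_0)\ge\mu-C\sigma$, the integral of $1-F$ over this region is at most $C\sigma$. The contribution is thus at most $C(W+\sigma v)$, where $W=\int|F-\hat F|\,dy$.

The exponential tails of $Z$ give $\mathbb EW\le\int\sqrt{F(1-F)/n}\,dy\le C\sigma/\sqrt n$. Replacing $Z_i$ by $Z_i'$ changes $W$ by at most $|Z_i-Z_i'|/n$. The Doob martingale differences $d_i$ of $W$ therefore satisfy $|d_i|\le(|Z_i-\mu|+\sigma)/n$, and
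$$\mathbb E\big[e^{n|d_i|/\sigma}\mid Z_1,\dots,Z_{i-1}\big]\le e^2.$$
Bernstein's inequality for sub-exponential martingale differences gives $W\le\mathbb EW+C\sigma(\sqrt v+v)\le C\sigma\sqrt v$, except with probability $e^{-k}$.

Since $\max\{\sqrt v,v^{1/\lambda}\}\le\psi(v)$, the three regions give $\hat\rho_k\le\rho+C\sigma\psi(v)$ with probability at least $1-4e^{-k}$. ∎

## 7 Proof of Theorem 1

Let $m=\lceil u\rceil+3$, so that $m\le5u$.

Suppose first that $m\le n/2$. The bound of Lemma 5 holds for all $k\in[m,n/2]$ simultaneously, except with probability $\sum_{k\ge m}7e^{-k}\le e^{-u}$. On this event, the term $k=m$ gives $\hat\rho\ge\rho-2C_0\sigma\psi(m/n)$. Each penalized term with $k\ge m$ is at most $\rho$. Because $\hat\rho_k$ is nondecreasing in $k$, each term with $k<m$ is at most $\hat\rho_m\le\rho+C_0\sigma\psi(m/n)$. The claim follows from (2).

Now suppose $m>n/2$, so that $u>n/10$. Use the upper bound in (10) for every $k$ and the lower bound for $k=\lfloor n/2\rfloor$. This gives $|\hat\rho-\mu|\le2M+C_0\sigma$. By (6) and (10), with probability at least $1-e^{-u}$,
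$$|\hat\rho-\rho|\le C\sigma(1+u/n)\le C\sigma\psi(u/n).\qquad∎$$

## 8 Proof of Theorem 2

*Step 1: an exponential moment bound.* Fix $u\ge1$, and let $C$ be the constant of Theorem 1. Put $Y=u|\hat\rho-\rho|/(C\sigma\psi(u/n))$. Theorem 1 and (2) give $\mathbb P(Y>w)\le e^{-w}$ for all $w\ge u$. Hence $\mathbb Ee^{Y/3}\le\frac32e^{u/3}\le e^u$. With $C_1=3C$ and $b_u=C_1\sigma\psi(u/n)$, this reads
$$\mathbb E\exp\big(u|\hat\rho-\rho|/b_u\big)\le e^u.\tag{13}$$

*Step 2: stability of Algorithm 1.* By monotonicity of $\rho$,
$$\hat\rho_k(y)=\max_{|I|=n-k}\ \min_q\ \sum_{i\in I}q_iy_i,$$
where $q$ ranges over the KL ball of radius $\delta$ around the uniform law on $I$. Each such $q$ has divergence at most $\delta+\log2$ from the uniform law on $\{1,\dots,n\}$. The penalties do not depend on $y$. So $|\hat\rho(y)-\hat\rho(y')|$ is at most the supremum of $\sum_iq_i|y_i-y_i'|$ over this larger ball. By Donsker–Varadhan, for every $\beta>0$,
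$$\exp\big(|\hat\rho(y)-\hat\rho(y')|/\beta\big)\le\frac{2e^\delta}n\sum_{i}\exp\big(|y_i-y_i'|/\beta\big).\tag{14}$$

*Step 3: the error at a fixed history.* Set
$$K=T\big(\delta+\log(2|\mathcal A|)\big),\qquad u=1+K+\log(T/\varepsilon),\qquad\beta=Tb_u/u.$$
Define the one-step error and the accumulated error by
$$\epsilon_t(h,a)=\Big|\hat\rho\big((V_{t+1}(h,a,\xi^i_{t,a}))_{i\le n}\big)-U_t(h,a)\Big|,\qquad\Delta_t(h)=\max_a|\hat U_t(h,a)-U_t(h,a)|,$$
with $\Delta_{T+1}=0$. Since $|\hat V_{t+1}-V_{t+1}|\le\Delta_{t+1}$, inequality (14) gives
$$e^{\Delta_t(h)/\beta}\le2e^\delta|\mathcal A|\cdot\frac1{n|\mathcal A|}\sum_{a,i}\exp\Big(\frac{\epsilon_t(h,a)+\Delta_{t+1}(h,a,\xi^i_{t,a})}\beta\Big).$$
Iterating, $e^{\Delta_t(h)/\beta}$ is at most $e^K$ times the average of $\prod_{j=t}^Te^{\epsilon_j(h_j,a_j)/\beta}$ over all sequences $(a_j,i_j)_{j=t}^T$. Here $h_t=h$ and $h_{j+1}=(h_j,a_j,\xi^{i_j}_{j,a_j})$.

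Fix such a sequence. The history $h_j$ depends only on data from stages before $j$, so it is independent of the stage-$j$ data. Conditionally on $h_j$, Proposition 1 and (13) apply, and they give $\mathbb Ee^{T\epsilon_j(h_j,a_j)/\beta}\le e^u$. By Hölder's inequality,
$$\mathbb E\,e^{\Delta_t(h)/\beta}\le e^{K+u}\qquad\text{for every fixed }t,h.\tag{15}$$

*Step 4: the histories reached in deployment.* Let $R_t$ be the law of $h_t$ under uniformly random actions and unperturbed noise. It does not depend on the data. By (15), Fubini's theorem and Markov's inequality, with probability at least $1-\varepsilon$ over the data,
$$\log\int e^{\Delta_t/\beta}\,dR_t\le K+u+\log(T/\varepsilon)\qquad\text{for all }t\le T.$$
Fix such data and any adversary, which may depend on the data. Let $\tilde{\mathbb E}$ denote expectation under $\hat\pi$ and this adversary. By the chain rule, the resulting law of $h_t$ has divergence at most $(t-1)(\delta+\log|\mathcal A|)\le K$ from $R_t$. Donsker–Varadhan gives
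$$\tilde{\mathbb E}\Delta_t(h_t)\le\beta\big(2K+u+\log(T/\varepsilon)\big)\le3Tb_u.\tag{16}$$

Because $\hat\pi$ is greedy, $U_t(h_t,a_t)\ge V_t(h_t)-2\Delta_t(h_t)$. By (1), $\tilde{\mathbb E}[V_{t+1}(h_{t+1})\mid h_t,a_t]\ge U_t(h_t,a_t)$. Chaining these inequalities over $t$ yields
$$\tilde{\mathbb E}\,G\ge V_1-6T^2b_u.$$
The adversary was arbitrary, so $R^{\rm rob}(\hat\pi)\le6T^2b_u$. The case $t=1$ of (16) gives $|\hat V_1-V_1|\le3Tb_u$. Finally, $u\le C(T\log(2|\mathcal A|)+\log(1/\varepsilon))$, and (2) completes the proof. ∎

## 9 Proof of Theorem 3

For a law $P'$ of a loss $Y$, let $\rho^+(P')$ be the supremum of $\mathbb EY$ over the KL ball around $P'$. In this section $P$ and $Q$ are the exponential laws with means $1$ and $\lambda$. Then $D_{\rm KL}(Q\|P)=\delta$ and $dQ/dP=e^{by}/\lambda$, where $b=1-1/\lambda$. Let $N=C'n$, where $C'$ is a sufficiently large constant depending on $\delta$.

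*Step 1: two nearby log-concave laws.* Put $\eta=(N\log N)^{-1/2}$ and
$$w(y)=\begin{cases}1-\exp(-y/\sqrt N),&\lambda<2,\\ 1-\exp(-\eta e^{y/2}),&\lambda=2,\\ \mathbf 1\{y>\log N\},&\lambda>2.\end{cases}$$
Let $P_1$ have density proportional to $(1-w(y))e^{-y}$. It is log-concave and stochastically smaller than $P$. We claim that
$$\mathbb E_Pw^2\le C/N,\qquad\mathbb E_Qw-\mathbb E_Pw\ge c\,\psi(1/N).\tag{17}$$

- If $\lambda<2$, then $\mathbb E_Pw^2\le2/N$, and the difference equals $(1+N^{-1/2})^{-1}-(1+\lambda N^{-1/2})^{-1}$.
- If $\lambda>2$, then $\mathbb E_Pw^2=1/N$, and the difference equals $N^{-1/\lambda}-N^{-1}$.
- If $\lambda=2$, then $\frac12\min\{1,\eta e^{y/2}\}\le w(y)\le\min\{1,\eta e^{y/2}\}$. Hence $\mathbb E_Pw^2\le\eta^2(1+2\log(1/\eta))$, $\mathbb E_Pw\le2\eta$ and $\mathbb E_Qw\ge\frac\eta2\log(1/\eta)$.

This proves (17). By Donsker–Varadhan,
$$\rho^+(P_1)\le\frac{\delta+\log\mathbb E_{P_1}e^{bY}}b=\lambda+\frac1b\log\frac{1-\mathbb E_Qw}{1-\mathbb E_Pw}\le\lambda-c\,\psi(1/N).$$

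*Step 2: truncation.* Let $B=2\lambda\log N$. Let $\bar P$ and $\bar P_1$ be the two laws conditioned on $[0,B]$. Both are log-concave. By monotonicity, $\rho^+(\bar P_1)\le\rho^+(P_1)$ and $\rho^+(\bar P)\le\rho^+(P)=\lambda$.

The map $\tau(y)=-\log(e^{-B}+(1-e^{-B})e^{-y})$ sends $P$ to $\bar P$, and
$$\tau(y)\ge y-\log(1+e^{y-B})\ge y-2\lambda e^{(y-B)/(2\lambda)}.$$
By data processing, $\rho^+(\bar P)\ge\mathbb E_Q\tau(Y)\ge\lambda-4\lambda/N$. Since $1/N=o(\psi(1/N))$, taking $C'$ large and using (2) gives
$$\Gamma:=\rho^+(\bar P)-\rho^+(\bar P_1)\ge c\,\psi(1/n).$$
By (17), $\chi^2(P_1\|P)\le C/N$. Conditioning changes each law by at most $1/N$ in total variation. By Pinsker's inequality, the $n$-fold products of $\bar P$ and $\bar P_1$ are therefore within $C\sqrt{n/N}+2n/N\le1/2$ in total variation.

*Step 3: the decision problem.* For (a), take $T=d=1$ and $\Xi=[0,\infty)$. Action 1 pays $\xi=\sigma(B-Y)/3$, where $Y$ has law $\bar P$ or $\bar P_1$. Both laws are stochastically smaller than $P$. So Assumption 3 holds with $D=|\xi-\xi'|$, because $\mathbb Ee^{(Y+Y')/3}\le9/4<e$.

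The two robust values of action 1 differ by $\sigma\Gamma/3$. Every other action pays their midpoint, and has the noise law derived from $\bar P$ in both problems. A wrong choice costs $\sigma\Gamma/6$. By the total variation bound, the two probabilities of a wrong choice sum to at least $1/2$. One problem therefore has expected regret at least $\sigma\Gamma/24$. For larger $T$ and $d$, add stages and coordinates that do not affect $G$.

For (b), let action 1 have reward $1-Y/B\in[0,1]$. Its two robust values lie in $(0,1)$ and differ by $\Gamma/B$. Give action 2 a uniform reward on a short subinterval of $[0,1]$, translated so that its robust value is their midpoint. The same testing argument applies, and $B\le C\log(2n)$. ∎

## 10 Proof of Proposition 2

Let $N=4n$ and $w=\delta/\log N$, with $n$ large enough that $w\le1$. Suppose an event has probability $1/N$. Mix the nominal law with its conditional law on that event, giving the latter weight $w$. By convexity, the divergence of this mixture is at most $w\log N=\delta$.

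In each construction below, the two noise laws are within $1/N$ in total variation. The two data laws are then within $1/4$. In (a) and (b), a second action pays the midpoint of the two robust values, as in Section 9.

(a) Let $\xi$ be uniform on $[1/N,1]$ or on $[0,1]$, and let action 1 pay $\min\{1,N\xi\}$. Its robust value is $1$ in the first case and at most $1-w/2$ in the second.

(b) Let action 1 pay $\xi$. In the first case $\xi$ is uniform on $[1-1/N,1]$. In the second, this law is mixed with weight $1/N$ of the uniform law on $[0,1/2]$. The robust values are at least $1-1/N$ and at most $1-w/2$, respectively.

(c) Take $T=2$ and $G=\mathbf 1\{a_2=1\}$, which is constant in the noise and hence convex. Use the two laws of (a) for $\nu_{1,1}$, and keep the other noise laws uniform on $[0,1]$. Evaluate the policy that plays $a_1=1$ and then plays $a_2=1$ exactly when $\xi_1\ge1/N$. Its robust value is $1$ in the first case and at most $1-w$ in the second.

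In each case the two values differ by at least $c/\log n$, and the two-point testing argument gives the claim. ∎
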